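# Compromise Solutions and the Pareto Set: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

A compromise solution of a multicriteria problem is a feasible solution nearest to the ideal point. Büsing, Goetzmann and Matuschke related such solutions to the Pareto set in two theorems, for weighted $\ell^p$-norms and cornered norms. We derive both theorems, with necessary corrections, from one choice of weights and one short estimate.

For integral costs in $[-M,M]^k$ and finite $p$ in the original range, the Pareto optimal vectors are exactly the compromise solutions for positive weights. For costs in $\{0,\dots,M\}^k$, $p$ in the original range and $\varepsilon\le M$, an FPTAS for compromise solutions solves the GAP problem in time polynomial in the input length and $M$.

The original statement claims polynomial time outright. We show that the dependence on $M$ cannot be removed in general unless $\mathrm P=\mathrm{NP}$. It can be removed for binary problems if the FPTAS handles all non-negative linear costs.

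**Keywords:** Multicriteria Optimization, Compromise Solutions, Pareto Optimality, Approximation

## 1 Introduction

### 1.1 Motivation

Compromise solutions go back to Yu [9]. Gearhart [4] showed that, as the weights vary and the norm parameter $p$ grows, they come arbitrarily close to every Pareto optimal point. Büsing, Goetzmann and Matuschke [1] gave two quantitative results for integral problems. Their Theorem 2.1 names values of $p$ for which every Pareto optimal point is reached exactly. Their Theorem 3.3 uses an FPTAS for compromise solutions to solve the GAP problem, and thereby to approximate the Pareto set.

The closest later proofs are due to the same authors and Stiller [2, Theorem 3.2 and Lemma 3.8]. They concern minimization, and the approximation results use a modified objective. Both papers reach a point $y$ with the reciprocal distances $1/|y_i^*-y_i|$ as weights, where $y^*$ is the ideal or reference point. These weights are undefined when $y_i=y_i^*$, so a second kind of weight and a separate argument are needed. The two norms are then analyzed one after the other. The GAP reduction in [1] also treats integral and fractional targets separately.

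We add $1$ to each denominator and continue to measure distances from $y^*$. A single estimate then covers both norms, all coordinates and all targets, and both theorems follow in a few lines.

The ingredients have precedents. Reciprocal weights are classical for Tchebycheff scalarizations; see Steuer and Choo [8]. Computing them from a corner of a search box is familiar from biobjective integer programming [3, 7]. A remark in [1, Section 2] avoids zero denominators by moving the reference point beyond $y^*$, but this changes the problem being solved. Our simplification is to shift only the weights, and to use the resulting gap for both theorems.

**Corrections.** Neither theorem of [1] holds under its most literal reading.

- In Theorem 2.1, the inclusion of the compromise solutions in the Pareto set requires positive weights (Section 1.4). We prove the substantial, opposite inclusion in full.
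- In Theorem 3.3, unless $\mathrm P=\mathrm{NP}$, the running time must be allowed to depend polynomially on the cost bound $M$, and $\varepsilon$ cannot be arbitrarily large (Section 4.2). The proof in [1] has both limitations: it assumes that $\varepsilon$ is small and requests an accuracy of order $\varepsilon/M$ or finer.

### 1.2 Definitions and Notations

An instance has a non-empty set $\mathcal X$ of feasible solutions and $k$ objectives $f_1,\dots,f_k$, which are to be maximized and can be evaluated in polynomial time. Its cost vectors form a set $\mathcal Y\subseteq\mathbb Z^k\cap[-M,M]^k$. The integer $M\ge1$ is known and has polynomial encoding length. We identify solutions with their cost vectors, compare vectors componentwise, and write $[k]=\{1,\dots,k\}$.

A vector $y\in\mathcal Y$ is *Pareto optimal* if $y$ is the only $y'\in\mathcal Y$ with $y'\ge y$. These vectors form the set $\mathcal Y_P$. The *ideal point* $y^*$ has coordinates $y_i^*=\max_{y\in\mathcal Y}y_i$.

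### 1.3 Considered Norms

For $p\in[1,\infty]$, let $N$ be either the $\ell^p$-norm or the *cornered norm* $\|v\|_\infty+\frac1p\|v\|_1$. Both satisfy

$$\|v\|_\infty\le N(v)\le\kappa\,\|v\|_\infty,\qquad\text{where }\kappa=\begin{cases}k^{1/p}&\text{for the $\ell^p$-norm,}\\ 1+k/p&\text{for the cornered norm.}\end{cases}\tag{1.1}$$

Given weights $\lambda\ge0$, $\lambda\ne0$, the *value* of $y\in\mathcal Y$ is

$$\operatorname{val}(y)=N\big(\lambda_1(y_1^*-y_1),\dots,\lambda_k(y_k^*-y_k)\big).$$

The vectors of minimum value are the *compromise solutions*. They form the set $\mathrm{CS}(\lambda,p)$.

### 1.4 Basic Properties

For finite $p$, both norms are strictly increasing in each coordinate on $\mathbb R^k_{\ge0}$. If all weights are positive, a vector therefore has smaller value than any vector it dominates. Hence

$$\mathrm{CS}(\lambda,p)\subseteq\mathcal Y_P\qquad\text{for }\lambda>0,\ p<\infty.\tag{1.2}$$

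Positivity is needed here, although [1] admits zero weights. For $\mathcal Y=\{(1,0),(1,1)\}$ and $\lambda=(1,0)$, the dominated vector $(1,0)$ has value zero.

**Structure of the paper.** Section 2 contains the estimate and the first theorem, and Section 3 the second theorem. Section 4, which these proofs do not use, examines the dependence on $M$.

## 2 How to Choose the Weights

Let $S\subseteq[k]$ be non-empty, and let an integer $z_i\le y_i^*$ be given for each $i\in S$. We say that $y\in\mathcal Y$ *meets the target* if $y_i\ge z_i$ for all $i\in S$. Set

$$\lambda_i=\frac1{y_i^*-z_i+1}\quad(i\in S),\qquad\lambda_i=0\quad(i\notin S).\tag{2.1}$$

**Lemma 2.1.** *Suppose that $y_i^*-z_i\le D$ for all $i\in S$. With the weights (2.1), every $y\in\mathcal Y$ satisfies*

$$\operatorname{val}(y)\le\kappa\,\frac D{D+1}\quad\text{if $y$ meets the target,}\qquad\operatorname{val}(y)\ge1\quad\text{otherwise.}$$

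*Proof.* If $y$ meets the target, then for all $i\in S$,

$$0\le\lambda_i(y_i^*-y_i)\le\frac{y_i^*-z_i}{y_i^*-z_i+1}\le\frac D{D+1}.$$

Otherwise, integrality gives $y_j\le z_j-1$ for some $j\in S$, and so $\lambda_j(y_j^*-y_j)\ge1$. Now apply (1.1). $\square$

**Theorem 2.2** (cf. [1, Theorem 2.1]). *Let $\mathcal Y\subseteq\mathbb Z^k\cap[-M,M]^k$. Let $p$ be finite, with $p>\log k/\log(1+\frac1{2M})$ for the $\ell^p$-norm or $p>2kM$ for the cornered norm. Then*

$$\mathcal Y_P=\bigcup_{\lambda>0}\mathrm{CS}(\lambda,p),$$

*and each $z\in\mathcal Y_P$ is the unique compromise solution for the weights $\lambda_i=1/(y_i^*-z_i+1)$.*

*Proof.* For either norm, the condition on $p$ says that $\kappa<1+\frac1{2M}$. Let $z\in\mathcal Y_P$, and apply Lemma 2.1 with $S=[k]$ and $D=2M$. By Pareto optimality, only $z$ meets the target. Thus $\operatorname{val}(z)\le\kappa\frac{2M}{2M+1}<1$, while every other vector has value at least $1$. The reverse inclusion is (1.2). $\square$

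*Remark.* The weights have polynomial encoding length. The proof also works with any integral upper bound on $\mathcal Y$ in place of $y^*$, provided that $\kappa<1+1/D$, where $D$ bounds the entries of all differences $y^*-y$. Changing signs and taking $D=M$ gives [2, Theorem 3.2].

## 3 From Compromise Solutions to the Pareto Set

From now on, $\mathcal Y\subseteq\{0,\dots,M\}^k$.

**Definition 3.1** (GAP Problem [6]). Given $g\in\mathbb Q^k$ and $\varepsilon>0$, return some $y\in\mathcal Y$ with $y\ge g$, or correctly report that no $y\in\mathcal Y$ satisfies $y\ge(1+\varepsilon)g$.

An *FPTAS for compromise solutions* receives an instance, rational weights $\lambda\ge0$, $\lambda\neq0$, and an accuracy $\delta>0$. It returns a solution whose value is at most $1+\delta$ times the minimum, in time polynomial in the input length and $1/\delta$. We use the following hypothesis, in which $p$ may vary with the instance and the weights.

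> **(H)** There is an FPTAS for compromise solutions for one of the two norms, with a parameter $p$ such that $\kappa\le1+1/M$.

Theorem 3.3 of [1] assumes an FPTAS with

$$p>\frac{M\log k}{\varepsilon\log(1+1/M)}\quad(\ell^p\text{-norm})\qquad\text{or}\qquad p>\frac{kM^2}{\varepsilon}\quad(\text{cornered norm}).\tag{3.1}$$

This implies (H) whenever $\varepsilon\le M$, and in particular whenever $\varepsilon\le1$. Under (H) we can even solve GAP with no gap at all.

**Theorem 3.2** (cf. [1, Theorem 3.3]). *Assume (H), and let $g\in\mathbb Q^k$. With at most $k+1$ calls to the FPTAS, at any accuracy $\delta\le1/M^2$, one can find $y\in\mathcal Y$ with $y\ge g$ or establish that none exists. In particular, GAP is solvable in time polynomial in the input length and $M$.*

*Proof.* If $\lambda$ is the $i$-th unit vector, the minimum value is zero, so the FPTAS returns a solution with $y_i=y_i^*$. Thus $k$ calls determine $y^*$, as also observed in [2].

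If $g\not\le y^*$, there is no solution $y\ge g$. If $g\le0$, any solution will do. Otherwise, put $S=\{i:g_i>0\}$ and $z_i=\lceil g_i\rceil$ for $i\in S$. A vector of $\mathcal Y$ meets this target exactly when it is at least $g$. Since $1\le z_i\le y_i^*\le M$, Lemma 2.1 applies with $D=M-1$.

Call the FPTAS with the weights (2.1), and let $y'$ be its output. If some vector meets the target, then

$$\operatorname{val}(y')\le\Big(1+\frac1{M^2}\Big)\Big(1+\frac1M\Big)\Big(1-\frac1M\Big)=1-\frac1{M^4}<1,$$

so $y'$ meets it too, by the lemma. We therefore return $y'$ if $y'\ge g$, and otherwise report that no such solution exists. $\square$

**Conclusion.** Papadimitriou and Yannakakis [6] showed how GAP yields an *$\varepsilon$-approximate Pareto set*, that is, a subset of $\mathcal Y$ containing some $y'\ge y/(1+\varepsilon)$ for every $y\in\mathcal Y$. For $\varepsilon\le1$, put $\eta=\varepsilon/3$. Solve GAP with tolerance $\eta$ for all $g$ whose coordinates are $0$ or powers $(1+\eta)^j\le M$ with integer $j\ge-1$. Every $y\in\mathcal Y$ satisfies $(1+\eta)g\le y\le(1+\eta)^2g$ for one such $g$, and $(1+\eta)^2\le1+\varepsilon$. The returned solutions therefore form the required set.

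For fixed $k$, the number of queries is polynomial in $\log M$ and $1/\varepsilon$. Hence (H) gives an FPTAS for the Pareto set when $k$ is fixed and $M$ is polynomially bounded.

## 4 Polynomial Running Time – Positive and Negative Results

This section determines whether the dependence on $M$ in Theorem 3.2 can be avoided. Section 5 of [2] also gives positive and negative results for maximization. We have not compared the observations below with that section and claim no priority over it.

### 4.1 Binary Problems with Linear Costs

If the costs may be modified, the rounding technique of [6] makes $M$ small.

**Theorem 4.1.** *Consider a problem whose instances consist of a set $\mathcal X\subseteq\{0,1\}^n$ from a given family and an arbitrary matrix $c\in\mathbb Z_{\ge0}^{k\times n}$, with $f_i(x)=\sum_ec_{ie}x_e$. If (H) holds for this problem, then GAP is solvable in time polynomial in the input length and $1/\varepsilon$. For fixed $k$, the Pareto set then has an FPTAS.*

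*Proof.* Let $R=\lceil n/\varepsilon\rceil$. For each $i$ with $g_i>0$, define

$$\bar c_{ie}=\min\{R,\lfloor Rc_{ie}/g_i\rfloor\},\qquad\bar g_i=R.$$

For all other $i$, let $\bar c_{ie}=0$ and $\bar g_i=0$.

If $\bar cx\ge\bar g$, then $cx\ge g$, because $\bar c_{ie}\le Rc_{ie}/g_i$ whenever $g_i>0$. Conversely, suppose that $cx\ge(1+\varepsilon)g$, and fix $i$ with $g_i>0$. Either $x$ uses an element with $\bar c_{ie}=R$, or

$$\sum_e\bar c_{ie}x_e\ge(1+\varepsilon)R-n\ge R.$$

In both cases $(\bar cx)_i\ge R$, and hence $\bar cx\ge\bar g$.

It thus suffices to apply Theorem 3.2 to $\bar c$ and $\bar g$. Hypothesis (H) persists when $M$ is replaced by a smaller valid bound, so we may take $M\le nR$ for this instance. The last assertion follows from the grid at the end of Section 3. $\square$

### 4.2 General Problems

In the next example, two extreme solutions hide a balanced one. This is a familiar obstruction in multicriteria maximization; compare [5].

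**Theorem 4.2.** *There is a bicriteria maximization problem with an FPTAS for compromise solutions, for both norms and every rational $p\ge1$ given in the input, for which GAP is NP-hard for every fixed rational $\varepsilon>0$.*

*Proof.* An instance is a Boolean formula $\varphi$ in $n$ variables, and $M=2^n+1$. There are two special solutions, with costs $(M,0)$ and $(0,M)$. In addition, every satisfying assignment is a solution with cost $(1,1)$. For $g=(1,1)/(1+\varepsilon)$, an algorithm for GAP must return a satisfying assignment if there is one. So GAP is NP-hard.

The ideal point is $(M,M)$. By symmetry, assume $\lambda_1\le\lambda_2$. The better special solution is then $(0,M)$, and

$$\operatorname{val}(0,M)=M\lambda_1N(1,0),\qquad\operatorname{val}(1,1)\ge(M-1)\lambda_1N(1,1).\tag{4.1}$$

Since $N(1,1)\ge N(1,0)$, the solution $(0,M)$ is within a factor $M/(M-1)=1+2^{-n}$ of the optimum. If $\delta\ge2^{-n}$, we return it.

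Otherwise $2^n<1/\delta$, and there is time to test all assignments. If none satisfies $\varphi$, we return $(0,M)$. If one does, we compute upper estimates of the values of $(0,M)$ and $(1,1)$ within a factor $1+\delta$, which takes polynomial time for both norms. We return the solution with the smaller estimate. $\square$

*Remark.* An upper bound on $\varepsilon$ in (3.1) is also needed. Take the same construction with $M=4$ and $p=1$. Then $N(1,1)\ge\frac32N(1,0)$ for both norms, so (4.1) shows that a special solution is always optimal. Condition (3.1) holds for $\varepsilon=100$, yet GAP remains NP-hard, even though $M$ is constant.

## 5 Conclusion and Open Questions

The weights $1/(y_i^*-z_i+1)$ separate the solutions that meet an integral target from those that miss it. With a Pareto optimal vector as the target, this proves the characterization of the Pareto set. With a rounded GAP query as the target, it proves the reduction from GAP.

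The reduction is pseudopolynomial in general, unavoidably so unless $\mathrm P=\mathrm{NP}$, and fully polynomial for binary problems with arbitrary non-negative linear costs. We leave open whether it can be made fully polynomial for linear costs on general integer variables, where the rounding error in Section 4.1 is no longer bounded by $n$.
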